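# Complexity of synthesizing the shape of an ellipsoidal safe set from dense data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ellipsoidal safe set for an unknown Lipschitz system can be computed from dense data by convex optimization, provided that its shape is fixed beforehand. This paper determines the cost of also searching for the shape. We consider $n$ states, $m\le n$ inputs, centered ellipsoids of bounded eccentricity and bounded linear gains. The proposed method finds a safe set and controller whenever one with margin $\epsilon$ exists, using $2^{O(n/\epsilon^2+m^2/\epsilon)}$ convex programs. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor for every small fixed $\epsilon$ and $m\le\epsilon n$. At a small fixed margin, the problem is polynomial in the size of the data if $m=O(\sqrt n)$. Under ETH it is not if $\sqrt n\ll m\le n/2$. Convex size requirements can be included. In contrast, ETH rules out polynomial-time approximation of the largest volume within some exponential factor, even for one input.

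## I. Introduction

A learning-based controller can be applied to a constrained system if a second controller takes over at the boundary of a safe set [2]. Computing such a set on a state-space grid is expensive, which makes ellipsoids and linear feedback an attractive alternative.

Wabersich and Zeilinger [1] obtain both directly from dense samples of an unknown nonlinearity. They take the shape matrix $P$ from an approximate linear model and then optimize the size of the ellipsoid and the gain $K$. They point out that $P$ cannot be optimized along with $K$, since their bound on the nonlinearity depends on it. A failure of the design therefore leaves open whether another shape would have worked. We ask how much computation is needed to find out. Dense data already have size $2^{\Omega(n)}$, whereas $P$ has about $n^2/2$ free entries. The natural question is thus whether the search can be done in time polynomial in the size of the data.

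*Contributions:* The answer depends on the number of inputs. All results concern the normalized problem of Section II, with centered ellipsoids, bounded eccentricity and gain, and margin $\epsilon$.

1. We give a method that is complete up to the margin and solves $2^{O(n/\epsilon^2+m^2/\epsilon)}$ convex programs (Theorem III.3). The number of entries of $P$ does not appear in the exponent.
2. Under ETH, both terms of the exponent are necessary for small fixed $\epsilon$ and $m\le\epsilon n$ (Theorem IV.6). The threshold for polynomial time lies at $m\asymp\sqrt n$.
3. Under ETH, approximating the volume, which is the objective in [1], is impossible in time $2^{O(n^{2-\alpha})}$ for any $\alpha>0$. This holds for one input, a small fixed margin and an exponential approximation factor (Theorem IV.8).

The constants in the exponent are large. The results describe worst-case scaling, and no claim about practical speed is made.

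*Related work:* For linear systems, shape and gain can be optimized by one semidefinite program [3]. For nonlinear systems, a condition imposed only on the boundary of an unknown set is nonconvex [4]. It is usually strengthened to a convex one, or treated as a bilinear matrix inequality by local iterations and branch and bound [5]. General bilinear matrix inequalities are NP-hard [6], but this does not settle a problem whose input already has exponential size.

Counterexample-guided synthesis has termination guarantees for uncertain linear systems [7], and for nonlinear systems relative to a given demonstrator [8]. Closest to our method is the tree search of Berger and Sankaranarayanan [9] for polyhedral Lyapunov functions. Its depth bound is quadratic in the number of parameters. Such bounds, like a grid over $P$, are superpolynomial in the data size here. We know of no earlier complete polynomial-time method, even for one input.

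Our analysis combines the distance argument of the relaxation method [10] with the idea of enumerating a short sequence of corrections [11], [12]. Splitting a formula into groups of clauses is a standard device in quasi-polynomial lower bounds, see e.g. [13]. The new ingredients are a branching rule and metric that charge separately for shape and feedback, and the construction of systems for which both charges are unavoidable.

*Structure of the paper:* Section II formulates the problem. Section III develops the synthesis method, Section IV proves the lower bounds, and Section V concludes.

*Notation:* The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The closed unit ball of $\mathbb R^n$ is $\mathcal B$, and $e_i$ is a coordinate vector. For $P\succ0$ let $\mathcal S(P)=\{x\mid x^\top Px\le1\}$, with boundary $\partial\mathcal S(P)$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

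## II. Problem description

As in [1], the system is

$$\dot x=f(x)+Bu,\qquad f(x)=Ax+d(x),\tag{1}$$

where $B\in\mathbb R^{n\times m}$ is known, $1\le m\le n$, and $d$ is unknown and locally Lipschitz. The state and input constraints are compact polytopes $\mathbb X=\{x\mid a_i^\top x\le1\ \forall i\}$ and $\mathbb U=\{u\mid b_j^\top u\le1\ \forall j\}$. A subset of $\mathbb X$ is *safe* if, from each of its points, some input with values in $\mathbb U$ keeps the state in it.

**Assumption II.1.** On $\mathcal B$, the function $f$ is $1$-Lipschitz and $|f|\le1$. Moreover $\|B\|\le1$. The data $\mathcal D=\{(x_k,y_k)\}_{k=1}^N\subset\mathcal B\times\mathcal B$ satisfy $|y_k-f(x_k)|\le\delta$, and every point of $\mathcal B$ is within distance $\delta$ of some $x_k$.

The bounds on $f$ and $B$ amount to a choice of time scale. Comparing volumes shows that $N\ge\delta^{-n}$.

Fix $\kappa\ge1$. The *design set* $\mathcal C$ consists of the pairs $(P,K)$ satisfying

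$$I\preceq P\preceq\kappa I,\qquad \|K\|\le1,\qquad P\succeq a_ia_i^\top,\qquad \begin{pmatrix}P&K^\top b_j\\ b_j^\top K&1\end{pmatrix}\succeq0\tag{2}$$

for all $i,j$, together with any further linear matrix inequalities chosen by the user. The last two conditions say that $\mathcal S(P)\subseteq\mathbb X$ and $K\mathcal S(P)\subseteq\mathbb U$. Further inequalities can require $\mathcal S(P)$ to contain given points, or bound $\operatorname{tr}P$.

**Definition II.2.** A pair $(P,K)\in\mathcal C$ is a *certificate* if

$$G(x):=x^\top P\,(f(x)+BKx)<0\qquad\text{for all }x\in\partial\mathcal S(P).\tag{3}$$

It has *margin* $\epsilon$ if $G\le-\epsilon$ on $\partial\mathcal S(P)$.

A certificate meets the sufficient conditions of [1, Sec. III-A], so $\mathcal S(P)$ is safe with safe control law $u=Kx$.

**Problem II.3.** Given $\epsilon\in(0,1]$, $B$, $\mathcal C$ and data with $\delta\le\epsilon/(100\kappa^2)$, return a certificate or FAIL. The answer FAIL is allowed only if no certificate with margin $\epsilon$ exists.

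The answer must be correct for every $f$ compatible with Assumption II.1. All inputs are rational, and $\mathcal C$ is supplied with a rational ball contained in it. The total encoding length is $L\ge N$.

## III. Safe sets of free shape from data

We first illustrate the difficulty with an example. We then replace (3) by a test on the samples and show how a failed test directs the search.

### A. Motivating example

Leaving the normalization aside, consider

$$\dot x=(x_2^2-4x_1^2)\,x+e_1u,\qquad x\in[-2,2]^2,\quad |u|\le2.$$

Take $x^\top P_\pm x=(x_1\mp x_2)^2+x_2^2$ and $u=-2(x_1\mp x_2)$. On the boundary,

$$G(x)=-2x_1^2-(2x_1\mp x_2)^2<0,$$

so both ellipses are safe.

No diagonal $P$ gives a safe set. At its boundary points on the $x_2$-axis we have $B^\top Px=0$, so the input has no effect on $x^\top Px$, while the drift points outward. Every path from $P_+$ to $P_-$ contains a diagonal matrix. The safe shapes therefore form a disconnected set, which no continuous parametrization makes convex.

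### B. A test on the data

For $z=(P,K)$ let $g_k(z)=x_k^\top P(y_k+BKx_k)$. We say that $z$ *passes at level* $t$ if, for all $k$,

$$|x_k^\top Px_k-1|\le t\quad\Longrightarrow\quad g_k(z)\le-t.\tag{4}$$

Set $\tau=\epsilon/(16\kappa)$, so that $6\kappa\delta\le\tau$.

**Lemma III.1.** *Let $z\in\mathcal C$. If $z$ passes at level $\tau$, it is a certificate. If $z$ has margin $\epsilon$, it passes at level $3\tau$.*

*Proof.* On $\mathcal B\supseteq\mathcal S(P)$, the functions $x^\top Px$ and $G$ are Lipschitz with constants $2\kappa$ and $4\kappa$. Also $|g_k(z)-G(x_k)|\le\kappa\delta$.

For the first claim, let $x\in\partial\mathcal S(P)$ and choose $x_k$ within $\delta$ of $x$. Then $|x_k^\top Px_k-1|\le2\kappa\delta\le\tau$, and hence $G(x)\le-\tau+5\kappa\delta<0$.

For the second, suppose $q=x_k^\top Px_k$ satisfies $|q-1|\le3\tau$. The boundary point $x=x_k/\sqrt q$ has $|x-x_k|\le|1-\sqrt q|\le3\tau$. Hence $g_k(z)\le-\epsilon+12\kappa\tau+\kappa\delta\le-3\tau$. ∎

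### C. Computation of shape and controller

*Branching on a violated sample:* We measure changes of $(P,K)$ in the Euclidean norm

$$\|(\Delta_P,\Delta_K)\|_*^2=\|\Delta_P\|_F^2+\kappa^2\|\Delta_K\|_F^2+m\tau\,\|B^\top\Delta_P-\Delta_K\|_F^2.\tag{5}$$

For a difference of two points of $\mathcal C$ we have $\|\Delta_P\|\le\kappa-1$ and $\|\Delta_K\|\le2$. The last two matrices in (5) have only $m$ rows. The diameter of $\mathcal C$ is therefore at most $D$, where

$$D^2=5\kappa^2n+4\kappa^2m^2\tau.\tag{6}$$

Let $\mathcal W=\{w\in m^{-1/2}\mathbb Z^m\mid |w|\le3/2\}$. Rounding a unit vector $e$ to this lattice gives $w\in\mathcal W$ with $|w-e|\le1/2$, so $w^\top e\ge1/2$. The unit cubes centered at the points of $\sqrt m\,\mathcal W$ lie in a ball of radius $2\sqrt m$. Hence $\mathcal W$ has at most $(8\pi e)^{m/2}\le9^m$ elements.

Suppose $z=(P,K)\in\mathcal C$ violates (4) at level $\tau$ for the sample $(x,y)=(x_k,y_k)$. Consider the half-spaces $H$ of pairs $z+(\Delta_P,\Delta_K)$ given by

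$$\pm\,x^\top\Delta_Px\ge2\tau,\tag{7a}$$

$$x^\top\Delta_P(y+BKx)+x^\top PB\Delta_Kx\le-\tau,\tag{7b}$$

$$w^\top(B^\top\Delta_P-\Delta_K)x\ge\sqrt\tau,\qquad w\in\mathcal W.\tag{7c}$$

Empty ones are discarded. The three half-spaces (7a), (7b) have *weight* $\omega(H)=1$, and those in (7c) have weight $\omega(H)=m$.

**Lemma III.2.** *Every $z^*$ that passes at level $3\tau$ lies in one of the half-spaces (7). Each of them has squared $\|\cdot\|_*$-distance at least $\omega(H)\tau^2/5$ from $z$.*

*Proof.* Write $z^*=(P^*,K^*)=z+(\Delta_P,\Delta_K)$. If $|x^\top P^*x-1|>3\tau$, then one of the inequalities (7a) holds. Otherwise $g_k(z^*)\le-3\tau$, whereas $g_k(z)>-\tau$. With $a=B^\top\Delta_Px$ and $b=\Delta_Kx$, this gives

$$-2\tau>g_k(z^*)-g_k(z)=x^\top\Delta_P(y+BKx)+x^\top PB\Delta_Kx+a^\top b.$$

Thus (7b) holds or $a^\top b<-\tau$. In the latter case

$$|a-b|^2\ge-4a^\top b>4\tau,$$

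and some $w\in\mathcal W$ has $w^\top(a-b)\ge\sqrt\tau$. This is (7c).

For the distances, put $r=\|(\Delta_P,\Delta_K)\|_*$. The left sides of (7a), (7b), (7c) are bounded in absolute value by

$$r,\qquad 2\|\Delta_P\|_F+\kappa\|\Delta_K\|_F\le\sqrt5\,r,\qquad \frac{3r}{2\sqrt{m\tau}}.$$

So $r^2$ is at least $4\tau^2$, $\tau^2/5$ and $4m\tau^2/9$, respectively. ∎

The bilinear term creates exponentially many branches, but each of them makes $m$ times as much progress.

*Search:* Let $\Pi$ denote projection in the norm (5), and set $T=10D^2/\tau^2$ and $\xi=\tau^2/(20D)$.

**Algorithm 1.** Start a tree at any $z_0\in\mathcal C$, with cost $0$. Visit the nodes in order of increasing cost. At a node $z$ of cost $t$:

1. If $z$ passes at level $\tau$, return $z$.
2. Otherwise select a violated sample. For each half-space $H$ in (7) with $t+\omega(H)\le T$, add a child of cost $t+\omega(H)$. Its point, computed when it is visited, is any $z'\in\mathcal C$ with $\|z'-\Pi_{\mathcal C}\Pi_Hz\|_*\le\xi$.

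Return FAIL when no unvisited node is left.

Projection onto $H$ is linear algebra. Each visit therefore needs one convex program, whose size does not depend on $N$, and one sweep through the data.

**Theorem III.3.** *Let Assumption II.1 hold. Algorithm 1 solves Problem II.3 with at most $2\cdot24^T$ visits and in time $2^{O(T)}L^{O(1)}$, where*

$$T=O\!\left(\frac{\kappa^4n}{\epsilon^2}+\frac{\kappa^3m^2}{\epsilon}\right).\tag{8}$$

*If $z^*$ is a certificate with margin $\epsilon$, at most $2\cdot24^{T^*}$ nodes are visited, where $T^*=10\|z_0-z^*\|_*^2/\tau^2\le T$.*

*Proof.* 1) *Correctness.* A returned pair is a certificate by Lemma III.1. Let $z^*$ have margin $\epsilon$. By Lemmas III.1 and III.2, every node $z$ that fails the test has a half-space $H\ni z^*$. The projection inequality for $H$ and nonexpansiveness of $\Pi_{\mathcal C}$ give

$$\|\Pi_{\mathcal C}\Pi_Hz-z^*\|_*^2\le\|z-z^*\|_*^2-\omega(H)\tau^2/5.$$

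The tolerance adds at most $2D\xi=\tau^2/10$ to the squared distance. Following such children from the root, a node $z$ of cost $t$ satisfies

$$0\le\|z-z^*\|_*^2\le\|z_0-z^*\|_*^2-t\tau^2/10.$$

The costs on this path never exceed $T^*$, so the budget $T$ does not cut it off. It must end at a node that passes the test. The algorithm thus returns a pair before visiting any node of cost above $T^*$.

2) *Size of the tree.* Give a node of cost $t$ the mass $24^{-t}$. Its children together have at most

$$3/24+(9/24)^m\le1/2$$

times its mass. The whole tree has mass at most $2$, so at most $2\cdot24^t$ nodes have cost $t$ or less. Equation (8) follows from (6).

3) *Running time.* Listing the children of a node takes $2^{O(m)}L^{O(1)}$ time, and $m\le T$. Each projection minimizes a strongly convex quadratic function over $\mathcal C$. The ellipsoid method computes it to tolerance $\xi$ in polynomial time [14]. Moving slightly toward the given interior ball and rounding keeps all iterates in $\mathcal C$, with a common polynomial bound on their bit length. ∎

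**Remark III.4.** The initial pair can come from the linear model, as in [1]. The bound $T^*$ then depends on how much that design has to be corrected.

**Remark III.5.** Lemma III.2 and the count of visits do not use density or finiteness of $\mathcal D$. One may use any subset of $\mathcal B\times\mathcal B$, such as a Gaussian process confidence region, given a routine that finds violated pairs. If some design passes at level $3\tau$, the search finds one that passes at level $\tau$.

## IV. Lower bounds

We use ETH in the following form, equivalent to the usual one by the sparsification lemma [15]: there is $s_0>0$ such that satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $O(2^{s_0\nu})$. Algorithms are deterministic.

Throughout this section, $\epsilon\le1/200$ is rational, $m\le n/2$, and

$$\kappa=4,\qquad B=\begin{pmatrix}I_m\\0\end{pmatrix},\qquad\mathbb X=[-1,1]^n,\qquad\mathbb U=[-1,1]^m.\tag{9}$$

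The design set is simply $\mathcal C=\{I\preceq P\preceq4I,\ \|K\|\le1\}$.

### A. Systems defined by obstacles

Write $x=(p,v)\in\mathbb R^m\times\mathbb R^{n-m}$. Completing the square, every $P\succ0$ has a representation

$$x^\top Px=(p-Fv)^\top P_1(p-Fv)+v^\top P_2v\tag{10}$$

with $P_1,P_2\succ0$. Here $B^\top Px=P_1(p-Fv)$ and $\det P=\det P_1\det P_2$.

Given a nonempty *obstacle* $\mathcal O\subset\mathbb R^n$, define

$$f(x)=\phi(x)\,x,\qquad\phi(x)=\max\{-\epsilon,\ \epsilon-\tfrac12\operatorname{dist}(x,\mathcal O)\}.\tag{11}$$

This $f$ satisfies the bounds of Assumption II.1. Take $\delta=\epsilon/1600$ and sample at the points of $\mathcal B$ in the cubic lattice of spacing $\delta/\lceil\sqrt n\rceil$. Rounding toward zero shows that they are $\delta$-dense. A volume count gives $N=(1/\epsilon)^{O(n)}$.

**Lemma IV.1.** *For the system (11), the following hold.*

*(a) If $\mathcal S(P)$ is safe, then $(Fv,v)\notin\mathcal O$ whenever $v^\top P_2v=1$.*

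*(b) Suppose $I\preceq P\preceq4I$ and*

$$\max\{|x^\top Px-1|,\ |B^\top Px|^2\}\ge49\epsilon\qquad\text{for all }x\in\mathcal O.\tag{12}$$

*Then $(P,-B^\top P/4)$ is a certificate with margin $\epsilon$.*

*(c) If $\mathcal O=\mathbb R^m\times\mathcal O'$ and $|v^\top P'v-1|\ge98\epsilon$ on $\mathcal O'$, then $P=\operatorname{diag}(I,P')$ satisfies (12).*

*Proof.* (a) The point $x=(Fv,v)$ lies on the boundary and has $B^\top Px=0$. Along any trajectory,

$$\tfrac{d}{dt}\,x^\top Px=2\phi(x)\,x^\top Px+2u^\top B^\top Px.$$

If the starting point is in $\mathcal O$, this is positive for small times under every bounded input. The state then leaves $\mathcal S(P)$.

(b) On the boundary, $G(x)=\phi(x)-|B^\top Px|^2/4$. If $\operatorname{dist}(x,\mathcal O)\ge4\epsilon$, then $\phi(x)=-\epsilon$ and we are done. Otherwise take $x'\in\mathcal O$ with $|x'-x|<4\epsilon$. Then

$$|x'^\top Px'-1|\le4\,|x'-x|\,|x'+x|\le48\epsilon,$$

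so (12) gives $|B^\top Px'|\ge7\sqrt\epsilon$. Hence $|B^\top Px|\ge7\sqrt\epsilon-16\epsilon\ge3\sqrt\epsilon$, and $G(x)\le\epsilon-9\epsilon/4\le-\epsilon$.

(c) The two terms in (12) are at least $98\epsilon-|p|^2$ and $|p|^2$. ∎

We will store truth values in the absolute values of matrix entries. The signs remain free and are used to keep the ellipsoid well conditioned, by the following standard estimate.

**Lemma IV.2.** *The entries of any matrix in $\{0,1\}^{a\times b}$ can be given signs so that the resulting matrix $M$ has $\|M\|\le5\sqrt{a+b}$.*

*Proof.* Choose independent uniform signs. For unit vectors $u,v$, Hoeffding's inequality gives $\Pr(u^\top Mv>t)\le e^{-t^2/2}$. The two unit spheres have $1/4$-nets with at most $9^a$ and $9^b$ points, and $\|M\|$ is at most twice the maximum of $u^\top Mv$ over these nets. For $t=\frac52\sqrt{a+b}$ the union bound is below $1$. ∎

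An obstacle *represents* a formula $\Phi$ if three conditions hold:

- If $\Phi$ is satisfiable, there is a certificate with margin $\epsilon$.
- If $\Phi$ is unsatisfiable, no set $\mathcal S(P)$ with $P\succ0$ is safe.
- The data can be computed from $\Phi$ in time $(1/\epsilon)^{O(n)}$.

The second condition also excludes nonlinear controllers and arbitrarily eccentric ellipsoids.

### B. Effect of the margin

**Lemma IV.3.** *There are absolute constants $c_1,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-2}$, every 3-CNF formula with at most $c_1n/\epsilon^2$ clauses is represented by an obstacle.*

*Proof.* 1) *Construction.* Let $s=\lfloor c/\epsilon\rfloor$ for a small absolute constant $c\le1/2$, and put $\eta=1/(8s)$. In a symmetric matrix of order $n-m$, reserve $\lfloor(n-m)/(2s^2)\rfloor$ diagonal blocks of the form $\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$, with $Z$ of order $s^2$. The matrices $Z$ have at least $ns^2/8$ entries in total. For small $c_1$, each variable can thus be given its own entry.

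A *pattern* is a symmetric matrix of order $n-m$ with zero diagonal and entries in $\{0,\pm1\}$. It sets a variable to true if the corresponding entry is nonzero. We use test vectors $\theta$ with sets $\mathcal A_\theta\subset\mathbb Z$ of allowed values:

- For $\theta=e_i$, let $\mathcal A_\theta=\{0\}$.
- For $\theta=e_i+e_j$ with $i<j$, let $\mathcal A_\theta=\{0,\pm2\}$.
- For each clause, list the at most six distinct row and column indices $i_1,i_2,\dots$ of its variables, and put $\theta=\sum_r3^{2^r}e_{i_r}$. Let $\mathcal A_\theta$ consist of the values $\theta^\top M\theta$ of the patterns $M$ that satisfy the clause.

For a clause vector and a pattern,

$$\theta^\top M\theta=2\sum_{r<r'}3^{2^r+2^{r'}}M_{i_ri_{r'}}.$$

The exponents are distinct and balanced ternary expansions are unique. Hence $\theta^\top M\theta\in\mathcal A_\theta$ exactly when $M$ satisfies the clause.

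Let $R\ge1$ be an absolute bound on the $\ell_1$-norm of the test vectors, and let $\sigma=1/(3R^2)$. Take $\mathcal O=\mathbb R^m\times\mathcal O'$ with

$$\mathcal O'=\bigcup_\theta\big\{t\theta\ \big|\ t>0,\ \operatorname{dist}(t^{-2},\,2|\theta|^2+\eta\mathcal A_\theta)\ge\eta\sigma\big\}.$$

This is an explicit union of polynomially many segments and half-lines, so the data can be computed in the required time.

2) *Satisfiable formulas.* By Lemma IV.2 applied to each block, some satisfying pattern has $\|M\|\le5\sqrt2\,s\le8s$. Then $P'=2I+\eta M$ lies between $I$ and $3I$. For $v=t\theta\in\mathcal O'$,

$$|v^\top P'v-1|=t^2\,|\theta^\top P'\theta-t^{-2}|\ge t^2\eta\sigma.$$

If $t^2<1/(6R^2)$, we also have $v^\top P'v<1/2$. In all cases $|v^\top P'v-1|\ge\eta\sigma/(6R^2)$, which is at least $98\epsilon$ for small $c$. Lemma IV.1(b),(c) provides the certificate.

3) *Safe ellipsoids.* Let $\mathcal S(P)$ be safe and put $M=(P_2-2I)/\eta$. Lemma IV.1(a), applied to $v=t\theta$ with $t^{-2}=\theta^\top P_2\theta$, gives $\operatorname{dist}(\theta^\top M\theta,\mathcal A_\theta)<\sigma$ for all tests. By the first two kinds of tests, $M$ is entrywise within $2\sigma$ of a pattern $M'$. For each clause, the integer $\theta^\top M'\theta$ is then at distance less than $\sigma+2\sigma R^2\le1$ from $\mathcal A_\theta$. So $M'$ satisfies every clause. ∎

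### C. Effect of the number of inputs

By Lemma IV.1(a), an obstacle can also constrain the whole vector $Fv$. This allows a long codeword to be stored in each column of $F$.

*Encoding:* Let $\ell\ge18$. Split the clauses of $\Phi$ into $h$ groups of at most $\lfloor\ell/18\rfloor$ clauses, so that each group has at most $\ell/6$ variables. A Hamming ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}\le2^{-\ell/6}$ of $\{0,1\}^\ell$. Greedy selection therefore gives, in time $2^{O(\ell)}$, a code with at least $2^{\ell/6}$ words and distance greater than $\ell/4$. For each group, label its satisfying assignments with distinct codewords.

The test vectors in $\mathbb R^h$ are now $e_i$ and $e_i+3e_j$ for $i<j$, with the following allowed sets:

- $\mathcal A_{e_i}$ consists of the vectors in $\{0,\pm1\}^\ell$ whose entrywise absolute value labels a satisfying assignment of group $i$.
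- $\mathcal A_{e_i+3e_j}$ consists of the sums $a+3a'$, with $a\in\mathcal A_{e_i}$ and $a'\in\mathcal A_{e_j}$, whose two assignments agree on common variables.

A vector $q\in\mathbb R^\ell$ is *accepted* at $\theta$ if some *witness* $a\in\mathcal A_\theta$ satisfies $|q_r-a_r|<1/5$ for all but at most $\ell/12$ coordinates $r$. Otherwise it is *rejected*. Put

$$\eta=\frac1{20\lceil\sqrt{\ell+h}\,\rceil},\qquad\rho=\frac{\ell}{5\cdot10^6(\ell+h)},$$

and define the cone

$$\mathcal R=\{t\,(\eta q,\theta)\mid t>0,\ q\text{ is rejected at }\theta\}\subset\mathbb R^\ell\times\mathbb R^h.\tag{13}$$

The numbers $j\pm1/5$, for integers $|j|\le4$, divide the line into $19$ intervals. Acceptance is an open condition that depends only on the interval containing each coordinate. The vectors rejected at $\theta$ thus form a union of at most $19^\ell$ closed, possibly unbounded boxes. Consequently the distance to $\mathcal R$ can be computed by $h^22^{O(\ell)}$ convex quadratic programs.

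**Lemma IV.4.** *(a) If $\Phi$ is satisfiable, there is $F\in\mathbb R^{\ell\times h}$ with $\|F\|\le1/4$ and*

$$|p-Fv|^2\ge\rho|v|^2\qquad\text{for all }(p,v)\in\mathcal R.\tag{14}$$

*(b) Let $F\in\mathbb R^{\ell\times h}$ and $J\subseteq\{1,\dots,h\}$. If $(F\theta,\theta)\notin\mathcal R$ for all tests $\theta$ supported in $J$, then one assignment satisfies all groups in $J$.*

*Proof.* (a) Form the matrix whose columns label the restrictions of a satisfying assignment. Sign it by Lemma IV.2 to obtain $M$, and put $F=\eta M$. Then $\|F\|\le1/4$, and $M\theta\in\mathcal A_\theta$ for all tests. A vector $q$ rejected at $\theta$ therefore has $|q-M\theta|^2\ge\ell/300$. Since $|\theta|^2\le10$, we obtain

$$|p-Fv|^2\ge\frac{\eta^2\ell}{3000}\,|v|^2\ge\rho|v|^2\qquad\text{on }\mathcal R.$$

(b) Put $M=F/\eta$, so that $M\theta$ is accepted for the tests in question. Fix a witness $a^i$ for each $Me_i$, $i\in J$. For $i<j$ in $J$, let $a+3a'$ be a witness for $M(e_i+3e_j)$.

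Outside at most $\ell/4$ coordinates, the integer vectors $a^i+3a^j$ and $a+3a'$ differ by less than $\frac15+\frac35+\frac15=1$. They coincide there, and uniqueness of balanced ternary expansions gives $a^i=a$ and $a^j=a'$ there. By the code distance, $a^i$ encodes the same assignment as $a$, and $a^j$ the same as $a'$. The assignments encoded by the $a^i$ thus agree pairwise and can be merged. ∎

For the matrix $F$ in part (a), define $P_F$ by

$$(p,v)^\top P_F\,(p,v)=2|p-Fv|^2+2|v|^2.\tag{15}$$

Its eigenvalues lie between $2(3/4)^2$ and $2(5/4)^2$, so $I\preceq P_F\preceq4I$.

**Lemma IV.5.** *There are absolute constants $c_1,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $18\le m\le n/2$, every 3-CNF formula with at most $c_1m\min\{m/\epsilon,n\}$ clauses is represented by an obstacle.*

*Proof.* Take $\ell=m$ and $h=\min\{n-m,\lfloor cm/\epsilon\rfloor\}$. For a small absolute constant $c$ and $\epsilon_0\le c$, we have $\rho\ge98\epsilon$. For small $c_1$, the formula fits into the $h$ groups. Let $\mathcal O=\mathcal R$, padding $v$ and $F$ with zeros if $h<n-m$. The data can be computed in the required time.

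Let $\Phi$ be satisfiable and $x=(p,v)\in\mathcal O$. By (14),

$$x^\top P_Fx\le\frac4\rho\,|p-Fv|^2=\frac1\rho\,|B^\top P_Fx|^2.$$

So either $x^\top P_Fx<1/2$ or $|B^\top P_Fx|^2\ge\rho/2$. Condition (12) holds, and Lemma IV.1(b) gives a certificate with margin $\epsilon$.

Conversely, let $\mathcal S(P)$ be safe, with $F$ as in (10). Since $\mathcal R$ is a cone, Lemma IV.1(a) gives $(F\theta,\theta)\notin\mathcal R$ for every test. By Lemma IV.4(b), $\Phi$ is satisfiable. ∎

**Theorem IV.6.** *Assume ETH. There are constants $c,\epsilon_0>0$ with the following property. Fix a rational $\epsilon\le\epsilon_0$ and a polynomial-time computable integer sequence $m=m(n)$, $n\ge2$, with $1\le m(n)\le n/2$ and $m(n+1)\le2m(n)$. Put*

$$\Lambda(n)=\frac n{\epsilon^2}+m\min\Big\{\frac m\epsilon,\ n\Big\}.$$

*Then no algorithm solves Problem II.3 in time $O(2^{c\Lambda(n)})$, even on instances of the form (9) with length $(1/\epsilon)^{O(n)}$.*

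*Proof.* Take $c_1,\epsilon_0$ valid for both Lemmas IV.3 and IV.5. If the second term of $\Lambda$ is the larger one, then $m>\epsilon^{-2}\ge18$. So for $n\ge\epsilon^{-2}$, one of the two lemmas represents every formula with at most $c_1\Lambda(n)/2$ clauses.

Given a formula with a large number $\nu$ of clauses, choose the least $n$ with $c_1\Lambda(n)/2\ge\nu$. Since $\Lambda(n)\le4\Lambda(n-1)$, we have $\Lambda(n)\le8\nu/c_1$.

Set $c=s_0c_1/8$. After decreasing $\epsilon_0$, the construction time $2^{O(n\log(1/\epsilon))}$ is $O(2^{c\Lambda(n)})$. A solver must return a certificate if the formula is satisfiable, and FAIL otherwise. The stated running time would thus decide satisfiability in time $O(2^{s_0\nu})$. ∎

For $m\le\epsilon n$ we have $\Lambda=n/\epsilon^2+m^2/\epsilon$, which matches (8). For fixed $\epsilon$, both exponents are of order $n+m^2$ for all $m\le n/2$. Since $L\ge\delta^{-n}$, this gives the following threshold.

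**Corollary IV.7.** *For fixed $\epsilon$ and $\kappa$, Problem II.3 is solvable in time polynomial in $L$ if $m=O(\sqrt n)$. Under the assumptions of Theorem IV.6, with $\kappa=4$, it is not if $m/\sqrt n\to\infty$.*

A grid in $\mathcal B$ with fixed covering radius needs only $2^{O(n)}$ nodes. In the second regime, finding an ellipsoid therefore costs more than any computation that is polynomial in the size of such a grid.

### D. Volume of the safe set

Theorem III.3 covers size requirements expressed by linear matrix inequalities in $P$. A lower bound on the volume is an upper bound on $\det P$, which is not convex. The next result shows that this restriction cannot be removed.

We use Dinur's PCP theorem [16]. There are a constant $\gamma>0$ and a polynomial-time map from 3-CNF formulas with $\mu$ clauses to 3-CNF formulas with $\nu\le\mu(\log\mu)^{O(1)}$ clauses. It preserves satisfiability, and if the input is unsatisfiable, every assignment violates at least $\gamma\nu$ clauses of the output.

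**Theorem IV.8.** *Assume ETH and let $m=1$, $\kappa=4$. There are constants $\beta>1$ and $\epsilon_1>0$ such that the following holds for every fixed rational $\epsilon\le\epsilon_1$ and $\alpha\in(0,1)$. No algorithm solves Problem II.3 in time $2^{O(n^{2-\alpha})}$ and guarantees*

$$\operatorname{vol}\mathcal S(P)\ge\beta^{-n}\operatorname{vol}\mathcal S(P^*)$$

*for every certificate $(P^*,K^*)$ with margin $\epsilon$. This holds even on instances of length $(1/\epsilon)^{O(n)}$.*

*Proof.* 1) *Construction.* Let $\Phi$ be an output of Dinur's map with $\nu$ large. Choose the least $\ell$ with $\ell\lfloor\ell/18\rfloor\ge\nu$, so that $\ell\lfloor\ell/18\rfloor\le2\nu$. Use the encoding of Section IV-C with $h=\ell$, for which $\rho=10^{-7}$. Fix a positive rational $\sigma<\gamma\rho/256$, and put

$$n=2\ell+1,\qquad\lambda=\frac2{1+\sigma},\qquad\beta=(1+\sigma)^{1/3},\qquad\epsilon_1=\frac\sigma{98}.$$

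Take $\mathcal O=\mathbb R\times\mathcal O'$. In this proof, $(p,v)\in\mathbb R^\ell\times\mathbb R^\ell$ denotes the last $2\ell$ coordinates. The set $\mathcal O'$ is the union of the ball of radius $1/4$ about the origin and the three sets

$$\{(p,0)\mid\lambda|p|^2\ge1\},\qquad\{(p,v)\mid\lambda|v|^2\ge1\},\qquad\{(p,v)\in\mathcal R\mid\lambda(1+\rho)|v|^2\ge1\}.\tag{16}$$

The last condition only adds a lower bound on $t$ in (13), so the data can be computed as before.

2) *Satisfiable formulas.* The form (15) is at most $1/4$ on the ball. By (14), it is at least $1+\sigma$ on the sets (16). Lemma IV.1(b),(c) gives a certificate with margin $\epsilon$ and shape $\operatorname{diag}(1,P_F)$, whose determinant is $2^{2\ell}$. An algorithm with the stated guarantee must return a certificate with

$$\det P\le\beta^{2n}2^{2\ell}\le\lambda^{2\ell}(1+\sigma)^{4\ell}.\tag{17}$$

3) *Large safe ellipsoids.* Suppose a certificate satisfies (17). Let $P'$ be the Schur complement of the first diagonal entry of $P$. That entry is at least $1$, so $\det P'\le\det P$. By Lemma IV.1(a), the boundary of $\mathcal S(P')$ avoids $\mathcal O'$.

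Decompose $P'$ as in (10), now with two blocks of size $\ell$. Avoiding the ball gives $P_2\preceq16I$. The sets (16) are closed under multiplication by factors greater than $1$, so all of $\mathcal S(P')$ avoids them. The first two then give $P_1\succeq\lambda I$ and $P_2\succeq\lambda I$.

Thus $E=P_2/\lambda-I$ satisfies $0\preceq E\preceq15I$. Using $\ln(1+t)\ge t/16$ on $[0,15]$ and (17), we obtain

$$\operatorname{tr}E\le16\ln\det(I+E)\le64\sigma\ell.$$

The set $J=\{i\mid E_{ii}\le\rho/2\}$ therefore omits at most $128\sigma\ell/\rho$ indices.

Let $\theta$ be a test supported in $J$. It has at most two nonzero entries and $E\succeq0$, so $\theta^\top E\theta\le\rho|\theta|^2$. The boundary point $(Fv,v)$ with $v=t\theta$, $t>0$, satisfies

$$1=v^\top P_2v\le\lambda(1+\rho)|v|^2.$$

Since it avoids the third set in (16), it is not in $\mathcal R$. By Lemma IV.4(b), some assignment violates at most

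$$\frac{128\sigma\ell}{\rho}\Big\lfloor\frac\ell{18}\Big\rfloor\le\frac{256\sigma}{\rho}\,\nu<\gamma\nu$$

clauses. Hence the original formula is satisfiable.

Running the algorithm and checking (17) thus decides satisfiability. As $n=O(\sqrt\nu)$, the total time is $2^{O(\nu^{1-\alpha/2})}=2^{o(\mu)}$, contradicting ETH. ∎

## V. Conclusion

The shape of a centered ellipsoidal safe set need not be fixed before the data are used. For dense data, bounded eccentricity and gain, and a fixed margin, shape and controller can be found together in time $2^{O(n+m^2)}L^{O(1)}$. This is polynomial in the size of the data for up to order $\sqrt n$ inputs. Under ETH and for small margins, the exponent is optimal for $m\le n/2$, and so is its dependence on the margin when $m\le\epsilon n$. Under the same hypothesis, the choice of size criterion matters: prescribed states and trace bounds leave the exponent unchanged, whereas maximizing volume is superpolynomial already for a single input.

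## References

[1] K. P. Wabersich and M. N. Zeilinger, "Scalable synthesis of safety certificates from data with application to learning-based control," *European Control Conference*, 2018.

[2] J. F. Fisac, A. K. Akametalu, M. N. Zeilinger, S. Kaynama, J. Gillula and C. J. Tomlin, "A general safety framework for learning-based control in uncertain robotic systems," *IEEE Trans. Automatic Control*, 2019.

[3] S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[4] S. Prajna and A. Jadbabaie, "Safety verification of hybrid systems using barrier certificates," *HSCC*, 2004.

[5] Q. Wang, M. Chen, B. Xue, N. Zhan and J.-P. Katoen, "Synthesizing invariant barrier certificates via difference-of-convex programming," *CAV*, 2021.

[6] O. Toker and H. Özbay, "On the NP-hardness of solving bilinear matrix inequalities and simultaneous stabilization with static output feedback," *American Control Conference*, 1995.

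[7] D. Masti, F. Fabiani, G. Gnecco and A. Bemporad, "Counter-example guided inductive synthesis of control Lyapunov functions for uncertain systems," arXiv:2303.10024.

[8] H. Ravanbakhsh and S. Sankaranarayanan, "Learning control Lyapunov functions from counterexamples and demonstrations," arXiv:1804.05285.

[9] G. O. Berger and S. Sankaranarayanan, "Learning fixed-complexity polyhedral Lyapunov functions from counterexamples," arXiv:2204.06693.

[10] T. S. Motzkin and I. J. Schoenberg, "The relaxation method for linear inequalities," *Canadian J. Mathematics*, 1954.

[11] M. Bădoiu, S. Har-Peled and P. Indyk, "Approximate clustering via core-sets," *STOC*, 2002.

[12] S. Ben-David, D. Pál and S. Shalev-Shwartz, "Agnostic online learning," *COLT*, 2009.

[13] S. Aaronson, R. Impagliazzo and D. Moshkovitz, "AM with multiple Merlins," *IEEE Conference on Computational Complexity*, 2014.

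[14] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Computer and System Sciences*, 2001.

[16] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.
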